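# Computational Limits of Output-Feedback Parameter Estimation for Second Order Linear Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies estimation of the matrices of a second-order linear system with $n$ degrees of freedom from a finite record of exact inputs and noisy positions. Bounds on the matrices, the mean-square noise, and the excitation-to-noise ratio $S$ are assumed known. For a plant with resonance gain $g$, a batch estimator based on two convex programs comes within a factor $O(1+g/S)$ of a two-point lower bound that applies to all estimators. Unless NP = RP, no polynomial-time estimator improves the worst-case factor $g/S$ by more than a fixed power of $n$. A statistical-computational gap also holds in white noise for a family of lightly damped gyroscopic mechanical systems driven by a fixed multisine. For classically damped systems, the dependence on $g$ and $S$ is removed, provided the benchmark is evaluated at a noise level enlarged by a polynomial in $n$ and the modal condition number.

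## I. Introduction

Models of mechanical systems often have to be learned from a short record of forces and positions. Concurrent learning makes such a record sufficient for parameter convergence by storing it and reusing it [1], [2]. Kamalapurkar [3] showed that velocity measurements are unnecessary for second-order linear systems, since two integrations over sliding windows turn the dynamics into a linear regression. The analysis in [3] is noise-free, and the effects of noise and of the window lengths are left open.

A choice of windows is only one way to process a record. The underlying question is how close *any* tractable estimator can come to the accuracy that the record allows. A global output-error fit attains that accuracy, up to a doubling of the noise level, but the fit is a nonconvex problem.

Classical methods approach the fit by repeatedly reweighting a linear regression (cf. [4]–[6]). Convex relaxations are developed in results such as [7] and [8], and the relaxation in [8] is exact for sufficiently small noise under a regularity condition. Polynomial time and sample bounds are known for random inputs [9], [10]; however, they do not match the best accuracy for each given experiment. Instance-optimal bounds are available when the state is measured exactly [11]. The obstructions in [12] are statistical and affect all estimators alike. Gaps between tractable and unrestricted estimators have been derived from worst-case complexity in sparse regression [13], but none of these works establishes such a gap for linear system identification.

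In this paper, the cost of tractability is determined in terms of the resonance gain $g$ and the excitation-to-noise ratio $S$. Accuracy is measured against the *resolution* of the experiment, which is the distance to the farthest plant that the noise can make indistinguishable from the true one. Running time is allowed to be polynomial in the dimensions, the horizon, and the signal-to-noise ratio. Given bounds on the parameters, the noise, and the excitation, the results are as follows.

1. One regularized reweighting attains the resolution within a factor $O(1+g/S)$, without a stability assumption (Theorem 1).
2. For classically damped plants, a modal estimator attains the resolution at $O(n^{3/2}\kappa)$ times the noise level, where $\kappa$ bounds the conditioning of the modes. No excitation or minimum damping is needed (Theorem 2).
3. Unless NP = RP, the factor $g/S$ is necessary in the worst case for stable plants, up to a fixed power of $n$. A factor $g^{1/3}/S$ is necessary in the same sense for damped gyroscopic Euler–Lagrange systems (Theorem 3).
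4. For every polynomial in $n$, there is a family of such Euler–Lagrange systems, with an input that does not depend on the plant, on which polynomial-time estimation in white noise needs more data than maximum likelihood by at least that polynomial factor, unless NP = RP (Theorem 4).

Section II formulates the error system. The estimators are designed in Section III and analyzed in Section IV. Section V constructs the hard plants, Section VI proves the lower bounds, and Section VII discusses the scope of the results.

## II. Error System for Estimation

Consider the system
$$\ddot p+D\dot p+Kp=Bu,\qquad y=p+e,\qquad t\in[0,T],\tag{1}$$
where $T\ge1$, $p(t)\in\mathbb R^n$, and $u\in L^2([0,T];\mathbb R^m)$. The parameter $\theta=[K\;D\;B]$ and the initial state are unknown. The *record* is the pair $(u,y)$. Matrices carry the spectral norm, and signals carry the norm induced by $\langle f_1,f_2\rangle=\frac1T\int_0^Tf_1^Tf_2\,dt$. Numbers $R\ge1$, $\epsilon>0$, and $Y$ are known such that
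$$\|\theta\|\le R,\qquad\|e\|\le\epsilon,\qquad\|y\|+\|u\|+\epsilon\le Y.$$

**Definition 1.** Let $\mathcal I(\epsilon)$ be the set of parameters $\vartheta$ that have, under the input $u$, a trajectory $p'$ with $\|p'-p\|\le\epsilon$. The *resolution* is
$$\rho(\epsilon)\triangleq\sup_{\vartheta\in\mathcal I(\epsilon)}\|\vartheta-\theta\|.$$

If $\vartheta\in\mathcal I(\epsilon)$, the record $(u,p)$ is admissible for both plants. Every estimator therefore errs by at least $\|\vartheta-\theta\|/2$ on one of them. Conversely, any plant that fits $y$ within $\epsilon$ is within $\rho(2\epsilon)$ of $\theta$. This is the usual two-point benchmark (cf. [14], [15]).

Velocities are eliminated using modulating functions [16]. Let $\mathcal K=H_0^2([0,T];\mathbb R^n)$ be the space of kernels that vanish, along with their first derivatives, at both ends. Write
$$\|\psi\|_1^2=\|\psi\|^2+\|\dot\psi\|^2,\qquad\|\psi\|_2^2=\|\psi\|_1^2+\|\ddot\psi\|^2.$$
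For $\vartheta=[K_\vartheta\;D_\vartheta\;B_\vartheta]$, let $L_\vartheta(s)=s^2I+sD_\vartheta+K_\vartheta$ and
$$L_\vartheta^*\psi=\ddot\psi-D_\vartheta^T\dot\psi+K_\vartheta^T\psi,\qquad r_\vartheta(\psi)=\langle y,L_\vartheta^*\psi\rangle-\langle B_\vartheta u,\psi\rangle.$$
The residual $r_\vartheta(\psi)$ is computable from the record and is affine in $\vartheta$. The double integral in [3] corresponds to a trapezoidal kernel. Smoother kernels are used here because $L^2$ noise has no point values.

For $\Delta=[\Delta_K\;\Delta_D\;\Delta_B]$, let $f_\Delta(\psi)=\langle\Delta_Kp+\Delta_D\dot p-\Delta_Bu,\psi\rangle$. Integration by parts yields the error system
$$r_\vartheta(\psi)=f_{\vartheta-\theta}(\psi)+\langle e,L_\vartheta^*\psi\rangle.\tag{2}$$
The definition of $L_\vartheta^*$ gives
$$\|L_\vartheta^*\psi-L_{\vartheta'}^*\psi\|\le\sqrt2\,\|\vartheta-\vartheta'\|\,\|\psi\|_1,\tag{3}$$
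and, if $\|\vartheta\|\le R$,
$$\|L_\vartheta^*\psi\|\le\sqrt3R\|\psi\|_2,\qquad\|\psi\|_2\le\|L_\vartheta^*\psi\|+3R\|\psi\|_1.\tag{4}$$

**Definition 2.** The *resonance gain* is $g\triangleq\sup_{0\ne\psi\in\mathcal K}\|\psi\|_1/\|L_\theta^*\psi\|$.

The gain is finite by Grönwall's inequality. For an asymptotically stable plant, Plancherel's theorem gives
$$g\le\sup_{\omega\in\mathbb R}\sqrt{1+\omega^2}\,\|L_\theta(\mathrm i\omega)^{-1}\|.\tag{5}$$

**Assumption 1.** A number $S\ge1$ is known such that either $S=1$, or
$$\sup_{0\ne\psi\in\mathcal K}\frac{f_\Delta(\psi)}{\|\psi\|_2}\ge S\epsilon\|\Delta\|\quad\text{for all }\Delta.\tag{6}$$

The rank condition of [3] implies that the left side of (6) is a norm in $\Delta$, and $S$ compares that norm with the noise. The case $S=1$ requires no excitation. The following standard duality characterizes $\mathcal I(\epsilon)$.

**Lemma 1.** *A parameter $\vartheta$ belongs to $\mathcal I(\epsilon)$ if and only if $|f_{\vartheta-\theta}(\psi)|\le\epsilon\|L_\vartheta^*\psi\|$ for all $\psi\in\mathcal K$.*

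*Proof.* Note that $f_{\vartheta-\theta}(\psi)=\langle p,L_\vartheta^*\psi\rangle-\langle B_\vartheta u,\psi\rangle$. If $p'$ is a trajectory of $\vartheta$, this equals $\langle p-p',L_\vartheta^*\psi\rangle$, which proves necessity. Conversely, the bound and the Riesz theorem give $e'$ with $\|e'\|\le\epsilon$ and $f_{\vartheta-\theta}(\psi)=\langle e',L_\vartheta^*\psi\rangle$. Then $p-e'$ solves the equation of $\vartheta$ in the sense of distributions, and hence is a trajectory. ∎

Only finitely many kernels are stored. Let $\Psi\subset\mathcal K$ consist of the piecewise cubic kernels on a uniform grid of step $\delta\le1$. The *history stack* consists of the coefficients of $r_\vartheta(\psi)$ for a basis of $\Psi$, which has at most $2nT/\delta$ elements.

**Lemma 2.** *Let $\Pi:\mathcal K\to\Psi$ be Hermite interpolation. If $\|\vartheta\|\le R$ and $\|\Delta\|\le2R$, then*
$$\|\psi-\Pi\psi\|_1\le\delta\|\psi\|_2,\qquad\|\Pi\psi\|_2\le2\|\psi\|_2,$$
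$$\|L_\vartheta^*\Pi\psi\|\le\|L_\vartheta^*\psi\|+2R\delta\|\psi\|_2,\qquad|f_\Delta(\psi-\Pi\psi)|\le4RY\delta\|\psi\|_2.$$

*Proof.* The function $\psi-\Pi\psi$ and its derivative vanish at the grid points. Hence $(\Pi\psi)''=\mathsf P\ddot\psi$, where $\mathsf P$ is the orthogonal projection onto functions that are affine on each cell. Poincaré's inequality, with constant $\delta/\pi$, gives the first two bounds.

With $\mathsf A\psi=L_\vartheta^*\psi-\ddot\psi$,
$$L_\vartheta^*\Pi\psi=\mathsf PL_\vartheta^*\psi+(I-\mathsf P)\mathsf A\psi+\mathsf A(\Pi\psi-\psi).$$
The last two terms have total norm at most $\sqrt2(1/\pi+1)R\delta\|\psi\|_2$, which gives the third bound. Integration by parts gives $|f_\Delta(\psi)|\le2\|\Delta\|Y\|\psi\|_1$, which gives the fourth. ∎

An estimator is called *efficient* if its running time is polynomial in $n,m,T,R,S,Y/\epsilon$, and the bit length of its input. The estimators below read only the history stack and solve convex programs, for which the ellipsoid method suffices [17]. The true parameters satisfy each residual constraint with a constant-factor margin, which absorbs rounding. The lower bound for bounded noise holds even if the entire record is supplied as an explicit trigonometric polynomial.

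## III. Parameter Estimator Design

### A. Reweighted estimator

Select $\delta\le\epsilon/(4RSY)$ and let $\lambda=9R/S$. First, find $\theta_1$ such that
$$\|\theta_1\|\le R,\qquad|r_{\theta_1}(\psi)|\le2R\epsilon\|\psi\|_2\quad\forall\psi\in\Psi.\tag{7}$$
Next, define $\|\psi\|_\star^2=\|L_{\theta_1}^*\psi\|^2+\lambda^2\|\psi\|_1^2$ and find $\hat\theta$ such that
$$\|\hat\theta\|\le R,\qquad\|\hat\theta-\theta_1\|\le\lambda,\qquad|r_{\hat\theta}(\psi)|\le2\epsilon\|\psi\|_\star\quad\forall\psi\in\Psi.\tag{8}$$
In a basis of $\Psi$ that is orthonormal for the relevant norm, each residual constraint bounds the Euclidean norm of an affine function of the parameter. Both steps are therefore constrained least-squares problems. The reweighting follows the idea of [4]–[6], with an added term that accounts for the uncertainty in $\theta_1$.

### B. Modal estimator

**Assumption 2.** There is an unknown real invertible matrix $W$ with unit rows $w_j^T$ such that $w_j^TK=k_jw_j^T$ and $w_j^TD=d_jw_j^T$, where $k_j,d_j\ge0$. A bound $\kappa\ge\|W^{-1}\|$ is known.

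Assumption 2 holds for classically damped structures [18], including undamped and Rayleigh-damped ones. In that case, $\kappa$ can be taken as the square root of the condition number of the inertia matrix. Note that $\kappa\ge1$.

Define
$$\lambda_0=\frac1{16n^2\kappa T^2},\qquad R'=12n^{3/2}\kappa R,\qquad H=1+48n^{3/2}\kappa T^2R',$$
and select $\delta\le\epsilon/(4R'HY)$. Take a grid in $[0,R]^2$ that contains the origin and is within distance $\lambda_0$ of every point of the square. For $l=(k,d)$ and a scalar kernel $\varphi$, let $l^*\varphi=\ddot\varphi-d\dot\varphi+k\varphi$.

For each grid point $l$, let $\mathcal E_l$ be the symmetric convex set of tuples $(w,\alpha_K,\alpha_D,\alpha_B)$ such that
$$|w|\le1,\qquad|\alpha_B|\le R,\qquad|\alpha_K-kw|^2+|\alpha_D-dw|^2\le\lambda_0^2,$$
and such that, for every scalar piecewise cubic kernel $\varphi$,
$$\big|\langle y,w\ddot\varphi-\alpha_D\dot\varphi+\alpha_K\varphi\rangle-\langle u,\alpha_B\varphi\rangle\big|\le2\epsilon\|l^*\varphi\|.\tag{9}$$

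The estimator selects $n$ tuples from $\bigcup_l\mathcal E_l$ using the barycentric spanner method of [19]. Let $\hat W$ have the selected vectors $w^T$ as its rows.

1. Start with the tuples $((\epsilon/Y)\mathbf e_j,0,0,0)\in\mathcal E_{(0,0)}$, where $\mathbf e_j$ is the $j$th coordinate vector.
2. For each row and each $l$, maximize $|\det\hat W|$, within a factor of two, over replacements of that row from $\mathcal E_l$. The determinant is linear in the row.
3. If a replacement found in this way at least doubles $|\det\hat W|$, accept it and repeat Step 2.
4. Otherwise, return $\hat\theta$ such that $\hat W\hat\theta$ has the selected rows $[\alpha_K^T\;\alpha_D^T\;\alpha_B^T]$.

## IV. Accuracy Analysis

**Theorem 1.** *Provided Assumption 1 holds, the reweighted estimator is efficient, and*
$$\vartheta\triangleq\theta+\frac{\hat\theta-\theta}{\Lambda}\in\mathcal I(\epsilon),\qquad\Lambda\triangleq400\Big(1+\frac{Rg}{S}\Big).$$
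*In particular, $\|\hat\theta-\theta\|\le\Lambda\rho(\epsilon)$.*

*Proof.* The stack has polynomial size, so the estimator is efficient. By (2) and (4), $\theta$ satisfies (7). The same bounds give $|f_{\theta_1-\theta}(\psi)|\le4R\epsilon\|\psi\|_2$ on $\Psi$. Lemma 2 extends this inequality to $\mathcal K$ with the constant $9R\epsilon$. Thus $\|\theta_1-\theta\|\le\lambda$, by (6) if $S>1$ and by the norm constraints if $S=1$.

By (3), every $\vartheta'$ within $\lambda$ of $\theta_1$ satisfies $\|L_{\vartheta'}^*\psi\|\le\sqrt3\|\psi\|_\star$. Hence $\theta$ satisfies (8). With $\Delta=\hat\theta-\theta$, (2) and (3) give
$$|f_\Delta(\psi)|\le4\epsilon\|\psi\|_\star\le4\epsilon\big(\|L_\theta^*\psi\|+3\lambda\|\psi\|_1\big)\quad\forall\psi\in\Psi.$$
For $\psi\in\mathcal K$, Lemma 2 adds at most
$$(8R\epsilon+12\lambda\epsilon+4RY)\delta\|\psi\|_2\le\frac{30\epsilon}{S}\|\psi\|_2$$
to the right side. Using (4) and Definition 2,
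$$|f_\Delta(\psi)|\le34\epsilon\|L_\theta^*\psi\|+\frac{198R\epsilon}{S}\|\psi\|_1\le\frac{\Lambda\epsilon}2\|L_\theta^*\psi\|.$$
Since $\|\Delta\|\le18R/S$, (3) gives $\|L_\vartheta^*\psi\|\ge\frac12\|L_\theta^*\psi\|$. Therefore $|f_{\Delta/\Lambda}(\psi)|\le\epsilon\|L_\vartheta^*\psi\|$, and Lemma 1 completes the proof. ∎

Since $\hat\theta-\theta=\Lambda(\vartheta-\theta)$, the comparison holds in every seminorm at once, and in particular for each matrix entry. The competing plant $\vartheta$ also obeys the prior bound $\|\vartheta\|\le R$. The estimator does not need to know $g$.

**Theorem 2.** *Provided Assumption 2 holds, the modal estimator runs in time polynomial in $\kappa$ and the quantities that define efficiency, and $\hat\theta\in\mathcal I(27n^{3/2}\kappa\epsilon)$. In particular,*
$$\|\hat\theta-\theta\|\le\rho(27n^{3/2}\kappa\epsilon).$$

*Proof.* Let $k,d\ge0$. In reversed time, a scalar kernel $\varphi$ is the response from rest of a damped oscillator to the force $l^*\varphi$. The square root of $\dot\varphi^2+k\varphi^2$ grows at a rate of at most $|l^*\varphi|$. Hence $|\dot\varphi|\le T\|l^*\varphi\|$ pointwise, and
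$$\|\varphi\|_1\le2T^2\|l^*\varphi\|.\tag{10}$$
By (4) and (10), each $\mathcal E_l$ contains a ball of inverse-polynomial radius about the origin, so Step 2 takes polynomial time. Since $|\det\hat W|\le1$, at most $n\log_2(Y/\epsilon)$ replacements occur.

Let $l$ be a grid point within $\lambda_0$ of $(k_j,d_j)$. For the true tuple $(w_j,k_jw_j,d_jw_j,B^Tw_j)$, (2) and (10) bound the left side of (9) by $\epsilon(1+2T^2\lambda_0)\|l^*\varphi\|$. This tuple therefore belongs to $\mathcal E_l$. At termination, no replacement multiplies $|\det\hat W|$ by more than four. By Cramer's rule, the entries of $W\hat W^{-1}$ are at most four in magnitude. Thus
$$\|\hat W^{-1}\|\le4n\kappa,\qquad\|\hat W\|\le\sqrt n,\qquad\|\hat\theta\|\le R'.$$

Let $l_j$ be the grid point of the $j$th selected tuple. For $\psi\in\mathcal K$, write $\psi=\hat W^T\varphi$, and let $\Phi$ have entries $l_j^*\varphi_j$. By (10),
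$$\|L_{\hat\theta}^*\psi-\hat W^T\Phi\|\le\lambda_0\sum_j\|\varphi_j\|_1\le\frac{\|\Phi\|}{8n\kappa}.$$
Consequently, $\|\Phi\|\le8n\kappa\|L_{\hat\theta}^*\psi\|$. Together with (4) and (10), this gives $\|\psi\|_2\le H\|L_{\hat\theta}^*\psi\|$.

For $\psi\in\Psi$, summing (9) over the rows gives $|r_{\hat\theta}(\psi)|\le2\epsilon\sqrt n\|\Phi\|$. By (2),
$$|f_{\hat\theta-\theta}(\psi)|\le17n^{3/2}\kappa\epsilon\|L_{\hat\theta}^*\psi\|\quad\forall\psi\in\Psi.$$
Lemma 2, with $R'$ in place of $R$, extends the bound to $\mathcal K$ with $17$ replaced by $\frac32\cdot17+1<27$. The claim follows from Lemma 1. ∎

## V. Hard Plant Design

The plants constructed below hide a binary vector in their stiffness matrix. Its direct effect on the output is below the noise level. A bank of resonant rotors amplifies linear functions of the vector that determine it uniquely but are hard to invert.

### A. Binary equations

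Let $N$ be even. A vector $\xi\in\{0,1\}^N$ is *paired* if $\xi_{2j-1}+\xi_{2j}=1$ for all $j$. For $M\in\{0,1,2\}^{N\times N}$ and paired $\xi$, the instance $(M,\xi)$ is *unambiguous* if no other paired $\xi'$ satisfies $M\xi'=M\xi$.

**Lemma 3.** *Unless NP = RP, no randomized polynomial-time algorithm recovers $\xi$ from $(M,M\xi)$ with probability at least $1/2$ on every unambiguous instance.*

*Proof.* By [20], NP = RP if satisfying assignments of uniquely satisfiable formulas can be found in randomized polynomial time. Write such a formula as a circuit of NAND gates. A gate with inputs $\xi_a,\xi_b$ and output $\xi_o$ is expressed by $\xi_a+\xi_b+2\xi_o+\xi_s=3$, where the new binary variable $\xi_s$ is uniquely determined. Require the circuit output to equal one, give every variable a complementary partner, and pad with zero rows. The resulting system has exactly one paired solution, which contains the satisfying assignment. ∎

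List $\ell=N^2+N$ *tests* $(\gamma_k,v_k)\in\mathbb R^N\times\mathbb R^N$ in a fixed order, where $\mathbf 1$ is the vector of ones:

- (T1) $(\mathbf e_i,\mathbf e_j)$ for all $i\ne j$;
- (T2) $(\mathbf e_{2j-1}+\mathbf e_{2j},\mathbf 1)$, listed twice for each $j$;
- (T3) $(M^T\mathbf e_i,\mathbf 1)$ for each $i$.

With $\Xi=\operatorname{diag}(\xi)$, the number $\gamma_k^T\Xi v_k$ equals $0$, $1$, or $(M\xi)_i$, respectively. Hence it is computable from $(M,M\xi)$.

### B. Plants

Let $n=N+2\ell$ and $p=(x,z)$, where $x\in\mathbb R^N$ and $z$ consists of $\ell$ planar rotors. With $\nu_k=2+k/\ell$, define
$$L_k(s)=(s^2+hs+\nu_k)I_2+(\nu_k-1)s\begin{bmatrix}0&-1\\1&0\end{bmatrix},\qquad C_k(s)=\frac1{3N}\begin{bmatrix}1\\s\end{bmatrix}\gamma_k^T.$$
Let $L_z=\operatorname{diag}(L_1,\dots,L_\ell)$, let $C$ have block rows $C_k$, and let $L_x(s)=(s^2+hs+16)I+\eta\Xi$. The plant has $B=I$ and
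$$L(s)=L_\theta(s)=\begin{bmatrix}L_x(s)&-\beta'C(-s)^T\\-\beta C(s)&L_z(s)\end{bmatrix}.\tag{11}$$
The numbers $\eta,\tau\in(0,1)$ are rational, and $1/\tau$ is an integer multiple of $\ell$. Two versions are used:

| Version | $h$ | $\beta$ | $\beta'$ |
|---|---|---|---|
| Cascade | $\tau$ | $1$ | $0$ |
| Mechanical | $\tau^3$ | $\tau^2$ | $\tau^2$ |

Both versions satisfy $h\le\tau$, $\beta=h/\tau$, and $\beta'\le\tau^2$. Since $\sum_k|\gamma_k|^2\le9N^2$, they also satisfy $\|K\|\le18$, $\|D\|\le4$, and $\|\theta\|\le20$.

A plant is called *mechanical* if $K=K^T\succ0$, $D+D^T\succ0$, and $B=I$. Such a plant is an asymptotically stable, fully actuated Euler–Lagrange system with unit inertia, possibly with gyroscopic forces. The second version is mechanical, with $K\succeq I$ and $D+D^T=2hI$. The diagonal blocks of the cascade have the same properties, so the cascade is asymptotically stable.

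In the rest of the paper, $O_n(a)$ denotes a quantity of norm at most $n^ca$ for an absolute constant $c$. A number is *small* if it is at most $n^{-c'}$ for a sufficiently large absolute constant $c'$. The exponents hidden in $O_n$ do not depend on $c'$. Both $\tau$ and $\eta$ are assumed to be small.

### C. Input and response

Let $T=2\pi/h$ and $u(t)=\sum_\omega U_\omega\cos\omega t$, with the following tones.

- *High tones:* for each $j\le n$, $\omega\in\{1/h+j,\,2/h+j\}$ and $U_\omega=A_j\omega^4\mathbf e_j$. Here $A_j=1$ for $j\le N$, and $A_j=1/(h\tau)$ otherwise.
- *Calibration tones:* for each $j\le N$, $\omega=1+2jh$ and $U_\omega=(\mathbf e_j,0)$.
- *Test tones:* for each $k\le\ell$, $\omega=\nu_k$ and $U_\omega=(v_k,0)$.

There are at most $3n$ frequencies. They are multiples of $h$ and are at least $2h$ apart. The input depends on neither $M$ nor $\xi$. The plant is observed in its periodic steady state
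$$p(t)=\sum_\omega\operatorname{Re}(P_\omega e^{\mathrm i\omega t}),\qquad P_\omega=(P_\omega^x,P_\omega^z)=L(\mathrm i\omega)^{-1}U_\omega.$$

At a high tone, $-L(\mathrm i\omega)/\omega^2=I+O_n(h)$, and its upper right block is $O_n(\beta'h)$. Its inverse has the same two properties. Since $A_j\beta'h\le1$,
$$P_\omega=-A_j\omega^2\big(\mathbf e_j+O_n(h)\big),\qquad P_\omega^x=O_n(\omega^2).\tag{12}$$

The row vectors $q_\pm=[1\;\;\pm\mathrm i]$ diagonalize the rotors:
$$q_\pm L_k(\mathrm i\omega)=\big[(1\mp\omega)(\nu_k\pm\omega)+\mathrm ih\omega\big]q_\pm,\qquad q_\pm C_k(\mathrm i\omega)=\frac{1\mp\omega}{3N}\gamma_k^T.\tag{13}$$
Rotor $k$ thus resonates at the frequencies $1$ and $\nu_k$, and $x$ drives only the second resonance.

Calibration and test tones are called *low tones*. At a low tone, let $Z=\beta L_z(\mathrm i\omega)^{-1}C(\mathrm i\omega)$. By (13), $Z=O_n(1)$ at calibration tones. At $\omega=\nu_k$,
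$$Z=\tau^{-1}o_k\gamma_k^T+O_n(1),\tag{14}$$
where the only nonzero block of $o_k$ is the $k$th, equal to $\frac{1+\nu_k}{6N\mathrm i\nu_k}q_-^*$.

Let $\mu=16-\omega^2+\mathrm ih\omega$, so that $7\le|\mu|\le17$, and let $F=\beta'C(-\mathrm i\omega)^TZ=O_n(\tau)$. Writing $U_\omega=(v,0)$ and eliminating $z$ gives
$$P_\omega^x=(\mu I+\eta\Xi-F)^{-1}v=(\mu I+\eta\Xi)^{-1}v+O_n(\tau),\qquad P_\omega^z=ZP_\omega^x=O_n(1/\tau).\tag{15}$$

## VI. Complexity Analysis

For a parameter increment $\Delta$, define the real matrix polynomial
$$E(s)=\Delta_K+s\Delta_D-\Delta_BL(s)=E_0+sE_1+s^2E_2.$$
The increment is recovered from
$$\Delta_B=-E_2,\qquad\Delta_D=E_1-E_2D,\qquad\Delta_K=E_0-E_2K.\tag{16}$$
Let $E_r^z$ denote the last $2\ell$ columns of $E_r$. Let $\chi(t)=1-\cos ht$, which vanishes along with its derivative at $0$ and $T$. The first lemma bounds the gain and the excitation.

**Lemma 4.** *Both versions have the following properties.*

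*(a) $g=O_n(1/h)$.*

*(b) If $|E(\mathrm i\omega)P_\omega|\le\phi\omega^2$ at all high tones, then $E_r=O_n(\phi h^r)$ and $E_r^z=O_n(\phi\tau h^{r+1})$ for $r=0,1,2$.*

*(c) $\Delta=O_n\big(\sup_\psi f_\Delta(\psi)/\|\psi\|_2\big)$ for every $\Delta$.*

*Proof.* (a) In the mechanical version, $\operatorname{Im}(v^*L(\mathrm i\omega)v)=h\omega|v|^2$, so $\|L(\mathrm i\omega)^{-1}\|\le1/(h|\omega|)$. For $|\omega|\le1/10$, the bound $K\succeq I$ gives $\|L(\mathrm i\omega)^{-1}\|\le2$. The claim follows from (5).

In the cascade, the same argument applies to $L_x$ and $L_z$. The remaining block of the inverse is $L_z^{-1}CL_x^{-1}$. The factor $CL_x^{-1}$ is $O_n(1)$ for $|\omega|\le7/2$. By (13), the factor $L_z^{-1}C$ is $O_n(1)$ for $|\omega|\ge7/2$. Hence (5) applies again.

(b) Let $\bar E=\max_rh^{-r}\|E_r\|$. By (12), $E(\mathrm i\omega)\mathbf e_j=O_n(\phi+h\bar E)$ at both high tones of coordinate $j$. The real part of this vector is $(E_0-\omega^2E_2)\mathbf e_j$, and its imaginary part is $\omega E_1\mathbf e_j$. The two frequencies lie in $[1/h,3/h]$, and their squares differ by at least $3/h^2$. Hence $\bar E=O_n(\phi+h\bar E)$. Since $h$ is small, $\bar E=O_n(\phi)$.

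Define $\bar E^z$ similarly. Since $P_\omega^x=O_n(\omega^2)$, it now follows that $E^z(\mathrm i\omega)P_\omega^z=O_n(\phi\omega^2)$. For $j>N$, (12) then gives $E(\mathrm i\omega)\mathbf e_j=O_n(\phi h\tau+h\bar E^z)$. The preceding argument yields $\bar E^z=O_n(\phi h\tau)$.

(c) For a complex unit vector $v$ and a high tone $\omega$, take $\psi=\chi\operatorname{Re}(ve^{\mathrm i\omega t})$. Then $\|\psi\|_2=O_n(\omega^2)$, and orthogonality gives $f_\Delta(\psi)=\frac12\operatorname{Re}(v^*E(\mathrm i\omega)P_\omega)$. The claim follows from (b) and (16). ∎

The next lemma shows that the output can be approximated without knowing $\xi$.

**Lemma 5.** *From $(M,M\xi,\eta,\tau)$, vectors $\bar P_\omega$ with rational real and imaginary parts can be computed in polynomial time such that $\bar P_\omega-P_\omega=O_n(\eta)$ at every tone.*

*Proof.* Let $L^0$ and $P_\omega^0$ be obtained by setting $\Xi=0$. Both are computable from the given data. At a high tone, (12) gives
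$$P_\omega-P_\omega^0=-L^0(\mathrm i\omega)^{-1}(\eta\Xi P_\omega^x,0)=O_n(\eta).$$
At a low tone, (15) and the fact that $\xi$ is binary give
$$P_\omega^x-P_\omega^{0,x}=-\eta(\mu I+\eta\Xi-F)^{-1}\Xi(\mu I-F)^{-1}v=-\frac{\eta\,\Xi v}{\mu(\mu+\eta)}+O_n(\eta\tau).$$
The difference of the $z$ blocks is $Z$ times this vector. Thus $\bar P_\omega=P_\omega^0$ suffices at high and calibration tones. At $\omega=\nu_k$, (14) shows that
$$\bar P_\omega=P_\omega^0-\frac{\eta\,\gamma_k^T\Xi v_k}{\tau\mu(\mu+\eta)}\,(0,o_k)$$
suffices, and $\gamma_k^T\Xi v_k$ is known. ∎

The output nevertheless determines every entry of the plant accurately. The competing plants in the next lemma have arbitrary matrices and initial states.

**Lemma 6.** *Provided $(M,\xi)$ is unambiguous and the numbers $\epsilon$ and $\epsilon\tau/\eta^2$ are small, both versions satisfy $\rho(\epsilon)=O_n(\epsilon\tau/\eta)$.*

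*Proof.* Let $\vartheta=\theta+\Delta$ have a trajectory $p+e'$ with $\|e'\|\le\epsilon$. Let $\hat e(\omega)=\frac2T\int_0^Te'(t)e^{-\mathrm i\omega t}dt$, so that $|\hat e(\omega)|\le2\epsilon$.

*Step 1: Frequency equations.* At any tone, multiply the equation of $\vartheta$ by $\frac2T\chi(t)e^{-\mathrm i\omega t}$ and integrate by parts. There are no boundary terms, and $p$ and $u$ have no components at $\omega\pm h$. Hence
$$L_\vartheta(\mathrm i\omega)(P_\omega+\zeta)=B_\vartheta U_\omega+d,\tag{17}$$
where
$$\zeta=\hat e(\omega)-\tfrac12\sum_\pm\hat e(\omega\pm h),\qquad d=\tfrac12\sum_\pm\big[L_\vartheta(\mathrm i(\omega\pm h))-L_\vartheta(\mathrm i\omega)\big]\hat e(\omega\pm h).$$
These vectors satisfy $|\zeta|\le4\epsilon$ and $d=O_n((1+\|\vartheta\|)\epsilon h\omega)$.

Since $E=L_\vartheta-B_\vartheta L$, (17) reads $EP_\omega=d-L_\vartheta\zeta$. Lemma 4(b) therefore applies with $\phi=O_n((1+\|\vartheta\|)\epsilon)$. By (16) and the smallness of $\epsilon$, $\|\vartheta\|\le21$. Consequently,
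$$E_r=O_n(\epsilon h^r),\qquad E_r^z=O_n(\epsilon\tau h^{r+1}).\tag{18}$$

It remains to bound the matrix $V$ formed by the first $N$ columns of $E_0$. Let $V_0$ be its first $N$ rows, and let $V_k$ be the two rows that belong to rotor $k$. Rewrite (17) as $E(P_\omega+\zeta)+B_\vartheta L\zeta=d$. At low tones, (15), (18), and $B_\vartheta=I-E_2$ give
$$L(\mathrm i\omega)\zeta+V(P_\omega^x+\zeta^x)=O_n(\epsilon h).\tag{19}$$

*Step 2: Rotor rows.* At the $j$th calibration tone, apply $q_+$ to the rows of rotor $k$ in (19). By (13), the first term is $O_n(\epsilon h)$. By (15),
$$P_\omega^x+\zeta^x=(\mu+\eta\xi_j)^{-1}\mathbf e_j+O_n(\tau+\epsilon).$$
Since $V_k$ is real, $|q_+V_k\mathbf e_j|=|V_k\mathbf e_j|$. Thus $V_k\mathbf e_j=O_n(\epsilon h+(\tau+\epsilon)\|V_k\|)$ for every $j$. Since $\tau$ and $\epsilon$ are small,
$$V_k=O_n(\epsilon h),\qquad k=1,\dots,\ell.\tag{20}$$

*Step 3: Test equations.* At $\omega=\nu_k$, apply $q_-$ to the rows of rotor $k$ in (19). By (13) and (20),
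$$\gamma_k^T\zeta^x=O_n(\epsilon h/\beta)=O_n(\epsilon\tau).$$
Let $X=\eta\Xi+V_0$, which is real and is $O_n(\eta+\epsilon)$. The first $N$ rows of (19), along with (15), $V_0=O_n(\epsilon)$, and $\beta'\le\tau^2$, give
$$(\mu I+X)\zeta^x=-V_0(\mu I+\eta\Xi)^{-1}v_k+O_n(\epsilon\tau).$$
The resolvent identity then yields, with $\mu$ evaluated at $\nu_k$,
$$\gamma_k^T\big[(\mu I+X)^{-1}-(\mu I+\eta\Xi)^{-1}\big]v_k=O_n(\epsilon\tau).\tag{21}$$

*Step 4: Off-diagonal entries.* Split $X=X_0+X_1$ into its diagonal and off-diagonal parts. Then
$$(\mu I+X)^{-1}-(\mu I+X_0)^{-1}=-\mu^{-2}X_1+O_n\big((\eta+\epsilon)\|X_1\|\big).$$
The tests (T1) give $X_1=O_n(\epsilon\tau+(\eta+\epsilon)\|X_1\|)$, and hence $X_1=O_n(\epsilon\tau)$. Therefore (21) also holds with $X_0$ in place of $X$.

*Step 5: Diagonal entries.* Let $\sigma$ and $\sigma'$ be the entries of $X_0$ in positions $2j-1$ and $2j$. The tests (T2) give
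$$\frac1{\mu+\sigma}+\frac1{\mu+\sigma'}-\frac1\mu-\frac1{\mu+\eta}=O_n(\epsilon\tau).$$
Clearing the denominators and dividing by $\mu^2$,
$$\sigma+\sigma'-\eta+\sigma\sigma'\Big(\frac2\mu+\frac\eta{\mu^2}\Big)=O_n(\epsilon\tau).$$
This holds for two values $\mu_1,\mu_2$ with $|\mu_1-\mu_2|\ge1/\ell$. The two coefficients of $\sigma\sigma'$ differ by
$$(\mu_1^{-1}-\mu_2^{-1})\big(2+\eta(\mu_1^{-1}+\mu_2^{-1})\big),$$
which has modulus at least $1/(17^2\ell)$. Hence $\sigma\sigma'=O_n(\epsilon\tau)$ and $\sigma+\sigma'=\eta+O_n(\epsilon\tau)$.

One of the two entries is thus at least $\eta/4$, and the other is $O_n(\epsilon\tau/\eta)$. It follows that
$$X_0=\eta\operatorname{diag}(\xi')+O_n(\epsilon\tau/\eta)$$
for some paired vector $\xi'$.

For binary diagonal matrices, $(\mu I+\eta\Xi)^{-1}=\mu^{-1}I-\eta\Xi/(\mu(\mu+\eta))$. The tests (T3) therefore give $M(\xi'-\xi)=O_n(\epsilon\tau/\eta^2)$. This integer vector has norm less than one, so it vanishes. Unambiguity gives $\xi'=\xi$, and hence $V_0=O_n(\epsilon\tau/\eta)$. Combining this bound with (16), (18), and (20) yields $\Delta=O_n(\epsilon\tau/\eta)$. ∎

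Fix an absolute integer $c\ge1$ that exceeds the smallness exponent and is large enough that Lemmas 4–6 give
$$g\le\frac{n^c}h,\qquad\sup_\psi\frac{f_\Delta(\psi)}{\|\psi\|_2}\ge n^{-c}\|\Delta\|,\qquad\Big(\sum_\omega|\bar P_\omega-P_\omega|^2\Big)^{1/2}\le n^c\eta,\qquad\rho(\epsilon)\le\frac{n^c\epsilon\tau}\eta.\tag{22}$$
Let $c_0=5c+8$.

**Theorem 3.** *Suppose NP ≠ RP. Fix integers $a\ge a'\ge0$ and $b\ge a+a'+c_0$. Consider the records that satisfy Assumption 1 with $R=20$ and $S=n^a$, and that are generated by*

*(i) asymptotically stable plants with $g\le n^b$, or*

*(ii) mechanical plants with $g\le n^{3b}$.*

*For each of the two classes, no efficient randomized estimator attains*
$$\|\hat\theta-\theta\|\le n^{\,b-a-a'-c_0}\,\rho(n^{a'}\epsilon)\tag{23}$$
*with probability at least $2/3$ on every record.*

*Proof.* Given an unambiguous instance, use the cascade for (i) and the mechanical version for (ii), with
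$$\epsilon=n^{-a-c},\qquad\eta=n^{-a-2c},\qquad1/\tau=\ell\,n^{b-c-1}.$$
By (22), the gain and excitation requirements hold. Let $y=\sum_\omega\operatorname{Re}(\bar P_\omega e^{\mathrm i\omega t})$. This signal is computable from $(M,M\xi)$ and satisfies $\|y-p\|\le\epsilon$. The quantities $T$ and $Y/\epsilon$, and the description of the record, are polynomial in $n$.

Lemma 6 applies at the noise level $\epsilon'=n^{a'}\epsilon$, because $\tau,\eta,\epsilon'\le n^{-c}$ and
$$\epsilon'\tau/\eta^2\le n^{a+a'-b+4c+1}\le n^{-c}.$$
Hence $\rho(\epsilon')\le n^{a'+3c+1-b}$, and (23) implies $\|\hat\theta-\theta\|<\eta/2$. Since $K_{jj}=16+\eta\xi_j$ for $j\le N$, rounding recovers $\xi$. This contradicts Lemma 3. ∎

With $a'=0$, part (i) shows that the factor $g/S$ in Theorem 1 is optimal up to $O(n^{c_0})$. A constant factor is therefore attainable when $S\ge g$. For every fixed $\alpha<1$, the weaker condition $S\ge g^\alpha$ does not allow any factor polynomial in $n$. Taking $a'>0$ shows that polynomial enlargement of the noise, as in Theorem 2, does not remove the obstruction for general mechanical plants.

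The obstruction also occurs for random noise. Suppose the steady state is observed for $\mathcal N$ periods in white Gaussian noise. With a suitable normalization of the noise intensity, the Fourier coefficients at the tones are
$$Y_\omega=P_\omega+\mathcal N^{-1/2}G_\omega,$$
where the real and imaginary parts of all entries of the $G_\omega$ are independent standard Gaussian variables. These coefficients are a sufficient statistic, and a polynomial-time estimator reads polynomially many of their bits. The *maximum likelihood estimator* minimizes $\sum_\omega|Y_\omega-P'_\omega|^2$ subject to $\|\vartheta\|\le20$ and $L_\vartheta(\mathrm i\omega)P'_\omega=B_\vartheta U_\omega$.

**Theorem 4.** *Fix an integer $a\ge c_0$. Consider the mechanical plants (11) of all unambiguous instances, with $\eta=n^{-a}$ and $1/\tau=\ell n^{2a}$. The input depends only on $n$ and $a$. Call an estimator successful if $\|\hat\theta-\theta\|\le\eta/3$ with probability at least $2/3$ for every such plant.*

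*(a) The maximum likelihood estimator is successful for $\mathcal N\ge n^{c_0}$.*

*(b) Unless NP = RP, no randomized polynomial-time estimator is successful for $\mathcal N=n^{2a-c_0}$.*

*Proof.* (a) There are at most $6n^2$ real noise coordinates. By Markov's inequality, $\sum_\omega|G_\omega|^2\le n^4$ with probability at least $1-6/n^2\ge2/3$. On this event, the fitted trajectory is within $\epsilon=2n^2/\sqrt{\mathcal N}\le n^{-c-1}$ of $p$. Since $\tau\le\eta^2$, Lemma 6 applies, and the error is at most $n^c\epsilon\eta\le\eta/3$.

(b) Given $(M,M\xi)$, supply the estimator with $\bar P_\omega+\mathcal N^{-1/2}G_\omega$. For Gaussian laws with identity covariance, the total variation distance is at most the distance between the means. By (22), the simulated and true laws thus differ by at most $n^c\eta\sqrt{\mathcal N}\le n^{-4}$. The required bits can be sampled in polynomial time within a further total variation distance of $1/12$. A successful estimator would therefore recover $\xi$ with probability greater than $1/2$, contradicting Lemma 3. ∎

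Overparameterized and nonparametric models do not avoid part (b). The static gain of these plants is $K^{-1}$, and $\|K\|\le18$. An estimate of the static gain within $\eta/1000$ therefore gives $K$ within $\eta/3$, which is all that the reduction uses.

## VII. Conclusion

For second-order linear systems with bounded parameters and noisy position measurements, the worst-case cost of polynomial-time estimation is the factor $1+g/S$, up to a fixed power of the dimension and unless NP = RP. A reweighted history stack attains this factor. No choice of integration windows or data-selection rule that runs in polynomial time can improve it by more than that power. Classical damping removes the dependence on $g$ and $S$ when the benchmark is taken over all second-order plants at an enlarged noise level.

The estimators operate on a completed record, and process noise is not treated. The lower bounds use growing dimension, light damping, and a designed input with a polynomially wide range of amplitudes and frequencies. They do not assert hardness for typical experiments. Within the mechanical class, the optimal exponent of $g$ lies between $1/3$ and $1$, and its value remains open.
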